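\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}

\title{Perturbation bounds with absolute constants for the\\ extinction probability of a Markovian binary tree\\ in a weighted norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extinction probability $x^*$ of a Markovian Binary Tree (MBT) solves a quadratic equation whose Jacobian is singular at criticality. We show that $x^*$ nevertheless obeys perturbation bounds with absolute constants in a weighted $\ell^{3/2}$ norm. For every supercritical positive regular MBT, the condition number under entrywise relative perturbations is at most $62$, with explicit weights that depend on $x^*$. If the mean matrix is reversible, the weights are its reversing distribution and the bound is global: relative errors $\eta$ in the probabilities move $x^*$ by at most $100\eta$. This holds for any number of phases, any size of the entries and any spectral radius. We also obtain a residual bound for approximations from below and, in the reversible case, a convergence rate for Newton's iteration that is independent of the data. The global bound fails for every exponent larger than $3/2$.

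\medskip\noindent\textbf{Keywords.} perturbation analysis, Markovian binary tree, condition number, reversibility, Newton's iteration
\end{abstract}

\section{Introduction}\label{sec:intro}

We begin with notation. Inequalities, absolute values, minima and positive parts $y_+$ of vectors and matrices are understood entrywise. We write $e$ for the vector of ones, $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the infinity norm. For a probability vector $\pi$, set
\[
\|y\|_\pi=\Big(\sum_{i}\pi_i|y_i|^{3/2}\Big)^{2/3},
\qquad\text{so that}\qquad \sum_i\pi_i|y_i|\le\|y\|_\pi\le\|y\|.
\]

In an MBT with $n$ phases, an individual in phase $i$ dies with probability $a_i$. With probability $b_{ijk}$ it is replaced by two individuals, in phases $j$ and $k$. Store the $b_{ijk}$ in an $n\times n^2$ matrix $B$, so that $a+B(e\otimes e)=e$. The vector $x^*$ of extinction probabilities is the least nonnegative solution of the Quadratic Vector Equation (QVE)
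\begin{equation}\label{qve}
x=a+B(x\otimes x);
\end{equation}
see \cite{AN,BKT}. We call $u=e-x^*$ the survival vector and $R=B(I\otimes e+e\otimes I)$ the mean matrix. If $\rho(R)\le1$ and $R$ is irreducible, then $u=0$. If $\rho(R)>1$ and $R$ is irreducible, then $u>0$ and the MBT is called supercritical and positive regular, or an SPR-MBT.

Guo, Cai, Qian and Xu \cite{GCQX} bounded the change in $x^*$ caused by a sufficiently small perturbation of an SPR-MBT. To first order their bound is $\ell d\|\Delta B\|$, where
\[
L=I-B(x^*\otimes I+I\otimes x^*),\qquad \ell=\|L^{-1}\|,\qquad d=\|e\otimes e-x^*\otimes x^*\|.
\]
They observed numerically that the problem stays well conditioned as $\rho(R)\downarrow1$, although $\ell\to\infty$, and they left the explanation open. For a family with a fixed irreducible limit there is an elementary one. The identity $Lu=B(u\otimes u)$ gives
\[
\ell d\le \frac{2}{1-\|a\|}\Big(\frac{\max_iu_i}{\min_iu_i}\Big)^2,
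\]
and the ratio can be bounded along paths in the graph of $R$, as in \cite[Lemma~3.10]{ESY}. But the resulting constant is exponential in $n$ and blows up when entries of $B$ are small. It leaves open whether large or weakly coupled trees are well conditioned in any sense.

For Markov chains, O'Cinneide \cite{OC} proved that relative errors $\eta$ in the transition probabilities change the stationary distribution by $O(n\eta)$, whatever the chain; see also \cite{TVW}. For branching processes, the sensitivity formulas of \cite{HKDB} involve the inverse Jacobian and exclude the critical case. Najafi Kalyani and Poloni \cite{KP} give componentwise bounds for QVEs, and show that the minimal solution of the multilinear PageRank equation is insensitive to the singularity of that problem. We know of no earlier bound for MBTs whose constant is independent of both the coefficients and the number of phases.

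To state such bounds we need three definitions.
\begin{itemize}
\item An MBT $(\tilde a,\widetilde B)$ is an \emph{$\eta$-perturbation} of $(a,B)$ if $|\tilde a-a|\le\eta a$ and $|\widetilde B-B|\le\eta B$. Quantities that belong to it carry a tilde.
\item A probability vector $\pi$ \emph{balances} a vector $v>0$ if
\begin{equation}\label{bal}
\sum_i\pi_iv_iR_{ij}=\pi_j(Rv)_j\qquad\text{for all }j.
\end{equation}
\item The matrix $R$ is \emph{reversible} with respect to a probability vector $\pi>0$ if $\pi_iR_{ij}=\pi_jR_{ji}$ for all $i,j$. Such a $\pi$ balances every $v>0$.
\end{itemize}

For every SPR-MBT exactly one $\pi$ balances $u$, and we prove that the entrywise condition number in $\|\cdot\|_\pi$ is at most $62$ (Theorem~\ref{th:gen}). If $R$ is reversible with respect to $\pi$, we prove that
\[
\|\tilde x^*-x^*\|_\pi\le100\,\eta
\]
for every $\eta$-perturbation (Theorem~\ref{th:rev}). In this second result the tree may be reducible, and the perturbation may cross criticality and destroy reversibility. Only $R$ is assumed to have a symmetry; $B$ and $L$ need have none. Branching approximations of epidemics on undirected networks are of this type. The exponent $3/2$ is the largest for which such a bound holds.

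The same argument gives a residual bound for approximations from below (Theorem~\ref{th:err}). When $R$ is reversible and $a<e$, it also shows that $3\log_2(30/\varepsilon)$ steps of Newton's iteration \cite{HLR} give accuracy $\varepsilon$ in $\|\cdot\|_\pi$ (Theorem~\ref{th:newton}). For general probabilistic polynomial systems and the infinity norm, Newton's iteration can need exponentially many steps \cite{EKL}. After preprocessing, a number of steps linear in the bit length of the data suffices \cite{ESY}.

Our starting point is the identity $(R+I-L)u=2u$ from \cite[Remark~2.1]{GCQX}. Since $0\le I-L\le R$, it implies that $L+L^\top$ is positive semidefinite for an SPR-MBT with symmetric $R$. We develop a nonlinear and quantitative form of this fact. The device of testing two equations against a function of the ratio of their solutions goes back to Picone's identity and to Brezis and Oswald \cite{BO}.

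Section~\ref{sec:bound} contains the bounds and their proofs. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{The perturbation bounds and error bound}\label{sec:bound}

All four theorems will follow from one comparison estimate, Lemma~\ref{le:main}. We first rewrite the QVE in terms of survival probabilities.

\subsection{Preliminary}

Under the substitution $y=e-x$, equation \eqref{qve} becomes $y=F(y)$, where
\[
F(y)=Ry-B(y\otimes y),\qquad y\in[0,1]^n.
\]
Thus $u$ is the largest fixed point of $F$ in $[0,1]^n$.

Let $\E_i$ denote expectation over the random pair $(j,k)$ produced by an individual in phase $i$. Death is recorded as the pair $(0,0)$, and every vector is given the entry $0$ at index $0$. For vectors $y,v$ we write
\[
Y=y_j+y_k-y_jy_k,\qquad V=v_j+v_k-v_jv_k.
\]
Then $F_i(y)=\E_iY$ and $(Ry)_i=\E_i(y_j+y_k)$. For an $\eta$-perturbation, any function $W$ of $(j,k)$ and any constant $\lambda$ satisfy
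\begin{equation}\label{change}
|\widetilde\E_iW-\E_iW|\le\eta\,\E_i|W-\lambda|.
\end{equation}

\begin{lemma}\label{le:basic}
The following hold for every MBT.
\begin{enumerate}
\item[(i)] $F$ is nondecreasing and $F(y)\le Ry\le2F(y)$. In particular, $u_i\ge\frac12R_{ij}u_j$.
\item[(ii)] If $y\le F(y)$, then $y\le u$.
\item[(iii)] For $0<h\le1$, let $u^h$ be the largest fixed point of $y\mapsto\min(e,F(y)+he)$. Then $u^h\ge he$ and $0\le u^h-F(u^h)\le he$. Moreover, $u^h\downarrow u$ as $h\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $Y$ is nondecreasing in $y$ and $\max(y_j,y_k)\le Y\le y_j+y_k$. The largest fixed point of a nondecreasing map of $[0,1]^n$ dominates every point that lies below its own image. This gives (ii). It also shows that $u^h\ge u$ and that $u^h$ is monotone in $h$. The limit as $h\downarrow0$ is a fixed point of $F$, so it equals $u$. The other claims in (iii) follow from the equation for $u^h$.
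\end{proof}

\begin{lemma}\label{le:pi}
If $R\ne0$ is irreducible, then each $v>0$ is balanced by exactly one probability vector $\pi$, and $\pi>0$.
\end{lemma}

\begin{proof}
Condition \eqref{bal} says that $(\pi_iv_i(Rv)_i)_i$ is an invariant measure of the irreducible stochastic matrix $[R_{ij}v_j/(Rv)_i]$.
\end{proof}

\subsection{Perturbation bounds}

For $v\in(0,1]^n$ define
\[
\sigma_i=\frac{(\E_i(V-v_i)^2)^{1/2}}{v_i},\qquad
\tau_i=\frac{\E_i(v_jv_k)}{v_i^2},\qquad
\theta_i=\sigma_i^2+\tau_i.
\]
The death outcome alone gives $\theta_i\ge a_i$. These quantities, like condition \eqref{bal}, always refer to the unperturbed MBT. The number $\theta_i$ measures how strongly the nonlinearity stabilizes phase $i$. The argument has two steps.
\begin{description}
\item[Step 1.] Show that $\sum_i\pi_i/\theta_i$ is bounded by an absolute constant, although a single $\theta_i$ may be arbitrarily small.
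\item[Step 2.] Bound $\sum_i\pi_i\theta_iw_i^3$, where $w$ is the amount by which an approximate solution $v$ exceeds $\tilde u$.
\end{description}
The Cauchy--Schwarz inequality then gives the exponent $3/2$.

\begin{lemma}\label{le:theta}
Let $\pi$ balance $v\in(0,1]^n$, and suppose that $F(v)\le cv$. Then all $\theta_i$ are positive and $\sum_i\pi_i/\theta_i\le1+2c$.
\end{lemma}

\begin{proof}
Put $\Lambda_i=\sum_jR_{ij}v_i/v_j$. On death $V=0$, while on a birth
\[
\frac V{v_i}\le\frac{v_j+v_k}{v_i}=\frac{v_jv_k}{v_i^2}\Big(\frac{v_i}{v_j}+\frac{v_i}{v_k}\Big).
\]
By Cauchy--Schwarz, $\E_i\sqrt{V/v_i}\le\sqrt{\tau_i\Lambda_i}$. Since $1\le\sqrt\lambda+|\lambda-1|$ for all $\lambda\ge0$, we get
\begin{equation}\label{one}
1\le\sqrt{\tau_i\Lambda_i}+\sigma_i\le\sqrt{\theta_i(1+\Lambda_i)}.
\end{equation}
Hence $1/\theta_i\le1+\Lambda_i$. By \eqref{bal} and Lemma~\ref{le:basic}(i),
\[
\sum_i\pi_i\Lambda_i=\sum_j\pi_j\frac{(Rv)_j}{v_j}\le2c.\qedhere
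\]
\end{proof}

Step 2 rests on two pointwise inequalities. Put $G=49/36$ and
\[
\psi(t)=\frac{t^3}{1-t},\qquad \Psi(t)=\int_0^t\psi=\sum_{m\ge4}\frac{t^m}{m}\qquad(0\le t<1).
\]

\begin{lemma}\label{le:point}
Let $v\in(0,1]^n$ and $t_1,\dots,t_n\in[0,1)$. Set $s_i=1-t_i$, $\alpha_i=1-v_i/7$ and $g_i=\alpha_i^{-2}$, and define
\begin{align*}
M_i&=g_it_i^2+G\psi(t_i),& P_i&=\tfrac13g_it_i^3+G\Psi(t_i),\\
D_{ij}&=M_i(t_i-t_j)+P_j-P_i,& T_{ijk}&=M_i(t_i-t_jt_k)+P_j+P_k-2P_i.
\end{align*}
Then $s_iM_i\le Gt_i^2$ and, with $\xi_{ij}=(t_j-t_i)_+/s_i$,
\begin{equation}\label{DT}
D_{ij}\ge\tfrac2{21}\alpha_i^{-3}t_i^3(v_j-v_i)+\tfrac12Gt_i^2\xi_{ij}^2,
\qquad
T_{ijk}\ge\tfrac6{21}\alpha_i^{-3}t_i^3.
\end{equation}
\end{lemma}

\begin{proof}
Since $\alpha_i\ge6/7$, we have $g_i\le G$. Thus $s_iM_i=t_i^2(g_is_i+Gt_i)\le Gt_i^2$.

The arithmetic--geometric mean inequality gives $g_it_i^2t_j\le\frac13g_jt_j^3+\frac23\alpha_i^{-3}\alpha_jt_i^3$. So the terms of $D_{ij}$ that involve $g$ satisfy
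\[
\tfrac23g_it_i^3+\tfrac13g_jt_j^3-g_it_i^2t_j
\ge\tfrac23\alpha_i^{-3}t_i^3(\alpha_i-\alpha_j)
=\tfrac2{21}\alpha_i^{-3}t_i^3(v_j-v_i).
\]
The derivative $\psi'$ is nonnegative and increasing, and $\psi'(t_i)=t_i^2(3-2t_i)/s_i^2\ge t_i^2/s_i^2$. Hence
\[
\Psi(t_j)-\Psi(t_i)-\psi(t_i)(t_j-t_i)\ge\tfrac12\psi'(t_i)(t_j-t_i)_+^2\ge\tfrac12t_i^2\xi_{ij}^2.
\]
This proves the bound for $D_{ij}$.

The terms of $T_{ijk}$ that involve $g$ sum to at least $\frac13g_it_i^3-Gt_i^2t_jt_k$. Expanding the other terms in power series gives
\[
T_{ijk}\ge\tfrac13g_it_i^3+G\sum_{m\ge4}\Big[\frac{(m-2)t_i^m+t_j^m+t_k^m}{m}-t_i^{m-2}t_jt_k\Big].
\]
Each bracket is nonnegative by the arithmetic--geometric mean inequality. Finally, $\frac13g_i=\frac13\alpha_i\alpha_i^{-3}\ge\frac6{21}\alpha_i^{-3}$.
\end{proof}

We now prove the comparison estimate. The perturbed MBT in it may be equal to the original one.

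\begin{lemma}\label{le:main}
Consider an MBT and an $\eta$-perturbation of it, with $\eta>0$. Let $\pi$ balance $v\in(0,1]^n$, and put $\zeta_i=\eta v_i\sigma_i+\eta^2$. Suppose that
\begin{equation}\label{hyp}
(1-\eta)F(v)\le v,\qquad v-F(v)\le\zeta,\qquad v-\widetilde F(v)\le\zeta.
\end{equation}
Then $\|(v-\tilde u)_+\|_\pi\le62\eta$.
\end{lemma}

\begin{proof}
The claim is trivial if $\eta>1/51$, so assume $c:=1/(1-\eta)\le1.02$. By Lemma~\ref{le:basic}(iii), it suffices to prove the bound with $\tilde u^h$ in place of $\tilde u$, for each $h\in(0,1]$. Put
\[
y=\min(v,\tilde u^h),\qquad w=v-y=(v-\tilde u^h)_+,\qquad t_i=w_i/v_i\in[0,1).
\]
We use the notation of Lemma~\ref{le:point}, so that $y_i=s_iv_i$. For an outcome $(j,k)$ of phase $i$, write
\[
q_1=v_j(1-v_k),\qquad q_2=v_k(1-v_j),\qquad q=v_jv_k.
\]
These vanish on death, and terms that contain them as a factor are then read as zero. We have $V=q_1+q_2+q$ and $V-Y=q_1t_j+q_2t_k+qt_jt_k$. Hence
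\begin{equation}\label{Z}
Z:=Y-s_iV=q_1(t_i-t_j)+q_2(t_i-t_k)+q(t_i-t_jt_k).
\end{equation}
We estimate $S=\sum_i\pi_iv_iM_i\,\E_iZ$ from both sides.

\smallskip
\emph{Upper bound.} Suppose that $t_i>0$. Then $\widetilde F_i(y)\le\widetilde F_i(\tilde u^h)\le\tilde u^h_i=s_iv_i$, so \eqref{hyp} gives $\widetilde\E_iZ\le s_i\zeta_i$. By \eqref{change},
\[
\widetilde\E_iZ\ge\E_iZ-\eta\,\E_i|Z|=(1-\eta)\E_iZ-2\eta\,\E_i(-Z)_+.
\]
By \eqref{Z} and $t_jt_k-t_i\le s_i$, we have $(-Z)_+\le s_i(q_1\xi_{ij}+q_2\xi_{ik}+q)$. Indices with $t_i=0$ have $M_i=0$ and do not contribute to $S$. Using $s_iM_i\le Gt_i^2$, we obtain
\begin{equation}\label{upper}
S\le G\sum_i\pi_iv_it_i^2\Big\{c\zeta_i+2c\eta\,\E_i(q_1\xi_{ij}+q_2\xi_{ik}+q)\Big\}.
\end{equation}

\smallskip
\emph{Lower bound.} The balance condition \eqref{bal} gives
\[
0=\sum_{i,j}\pi_iv_iR_{ij}v_j(P_j-P_i)
=\sum_i\pi_iv_i\,\E_i\big[v_j(P_j-P_i)+v_k(P_k-P_i)\big].
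\]
Add this to $S$, and use $v_j=q_1+q$, $v_k=q_2+q$ and \eqref{Z}. The result is
\begin{equation}\label{ident}
S=\sum_i\pi_iv_i\,\E_i\big[q_1D_{ij}+q_2D_{ik}+qT_{ijk}\big].
\end{equation}
Now $q_1v_j+q_2v_k=(v_j+v_k)V-2q\ge V^2-2q$ and $q_1+q_2\le V$. Therefore
\begin{align*}
\E_i\big[q_1(v_j-v_i)+q_2(v_k-v_i)+3q\big]
&\ge\E_i\big[V(V-v_i)+q\big]\\
&=v_i^2\theta_i-v_i(v_i-F_i(v))\\
&\ge v_i^2\theta_i-v_i\zeta_i.
\end{align*}
Insert \eqref{DT} into \eqref{ident} and apply this inequality. Since $\frac2{21}\le\frac2{21}\alpha_i^{-3}\le G/9$ and $v_it_i\le1$, we get
\begin{equation}\label{lower}
S\ge\frac2{21}\sum_i\pi_i\theta_iw_i^3
+G\sum_i\pi_iv_it_i^2\Big\{\frac12\E_i(q_1\xi_{ij}^2+q_2\xi_{ik}^2)-\frac{\zeta_i}9\Big\}.
\end{equation}

\smallskip
\emph{Combining the bounds.} We have $2c\eta\xi-\frac12\xi^2\le2c^2\eta^2$ for every real $\xi$, and $\E_i(q_1+q_2)\le F_i(v)\le cv_i$. So \eqref{upper} and \eqref{lower} yield
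\[
\frac2{21}\sum_i\pi_i\theta_iw_i^3
\le G\sum_i\pi_iv_it_i^2\Big\{\Big(c+\frac19\Big)\zeta_i+2c\eta\,\E_iq+2c^3\eta^2v_i\Big\}.
\]
Because $t_i$, $w_i$ and $\E_iq$ are at most $1$,
\[
v_it_i^2\zeta_i\le\eta\sigma_iw_i^2+\eta^2w_i,\qquad
v_it_i^2\,\E_iq\le\sqrt{\tau_i}\,w_i^2,\qquad
v_i^2t_i^2\le w_i.
\]
For $c\le1.02$ we have $(c+\frac19)\sigma_i+2c\sqrt{\tau_i}\le2.34\sqrt{\theta_i}$ and $c+\frac19+2c^3\le3.26$. Also $\frac{21}2G\le14.3$. Thus
\begin{equation}\label{energy}
\sum_i\pi_i\theta_iw_i^3\le34\eta\sum_i\pi_i\sqrt{\theta_i}\,w_i^2+47\eta^2\sum_i\pi_iw_i.
\end{equation}

Define $N^3=\sum_i\pi_i\theta_iw_i^3$, $H^3=\sum_i\pi_i\theta_i^{-1/2}$ and $\Theta=\sum_i\pi_i/\theta_i$. By H\"older's inequality, the two sums on the right of \eqref{energy} are at most $N^2H$ and $NH^2$. Hence $N^2\le34\eta HN+47\eta^2H^2$, which forces $N\le35.5\,\eta H$. We have $H\le\Theta^{1/6}$, and Lemma~\ref{le:theta} gives $\Theta\le3.04$. By Cauchy--Schwarz,
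\[
\|w\|_\pi\le N\Theta^{1/3}\le35.5\,\eta\sqrt\Theta\le62\eta.\qedhere
\]
\end{proof}

The first theorem makes no symmetry assumption.

\begin{theorem}\label{th:gen}
Let $x^*$ be the extinction probability of an SPR-MBT, and let $\pi$ balance $e-x^*$. Then every $\eta$-perturbation satisfies
\begin{equation}\label{oneside}
\|(\tilde x^*-x^*)_+\|_\pi\le62\eta.
\end{equation}
Moreover, the condition number
\[
\kappa_\pi=\lim_{\eta\downarrow0}\ \frac1\eta\,\sup\big\{\|\tilde x^*-x^*\|_\pi:\ (\tilde a,\widetilde B)\text{ is an $\eta$-perturbation}\big\}
\]
exists, and $\kappa_\pi\le62$.
\end{theorem}

\begin{proof}
Take $v=u$ in Lemma~\ref{le:main}. Then $F(v)=v$, and \eqref{change} gives $v_i-\widetilde F_i(v)\le\eta\,\E_i|V-v_i|\le\eta v_i\sigma_i$. So \eqref{hyp} holds and \eqref{oneside} follows.

Since $I-L\ge0$ and $Lu=B(u\otimes u)>0$, the matrix $L$ has a nonnegative inverse. For small $\eta$, the implicit function theorem gives a positive fixed point
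\[
u+L^{-1}(\widetilde F(u)-u)+O(\eta^2)
\]
of $\widetilde F$, with a remainder that is uniform over all $\eta$-perturbations. The perturbed tree is again an SPR-MBT, so it has only one positive fixed point \cite[Section~V.3]{AN}. The vector above is therefore $\tilde u$.

For $\eta\le1$, the admissible changes of the coefficients form $\eta$ times a fixed compact set. This set is symmetric about $0$ and is a product over the rows. So there is a vector $f\ge0$ such that $|\widetilde F(u)-u|\le\eta f$ for all $\eta$-perturbations, and $\widetilde F(u)-u=-\eta f$ for one of them. As $L^{-1}\ge0$, it follows that $\kappa_\pi=\|L^{-1}f\|_\pi$. For that particular perturbation, $\tilde x^*-x^*=\eta L^{-1}f+O(\eta^2)$. Now \eqref{oneside} gives $\kappa_\pi\le62$.
\end{proof}

In the reversible case one vector $\pi$ balances both $u$ and $\tilde u$. This gives a global bound for changes of either sign.

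\begin{theorem}\label{th:rev}
Let $x^*$ be the extinction probability of an MBT whose mean matrix is reversible with respect to $\pi$. Then, for every $\eta>0$ and every $\eta$-perturbation,
\[
\|\tilde x^*-x^*\|_\pi\le100\,\eta.
\]
\end{theorem}

\begin{proof}
We may assume $\eta<1$, so that $R$ and $\widetilde R$ have the same symmetric zero pattern. The phases then split into closed communicating classes, the same for both trees. The $3/2$-th power of the norm is an average over these classes, so it suffices to treat one class. By Lemma~\ref{le:basic}(i), each of $u$ and $\tilde u$ is then either zero or positive.

If $u>0$, then Lemma~\ref{le:main} with $v=u$ gives $\|(u-\tilde u)_+\|_\pi\le62\eta$, as in the previous proof. If $u=0$, this inequality is trivial.

If $\tilde u>0$, take $v=\tilde u$. Then $v=\widetilde F(v)\ge(1-\eta)F(v)$, and \eqref{change} gives $v_i-F_i(v)\le\eta v_i\sigma_i$. Apply Lemma~\ref{le:main} with the original MBT in the role of its own perturbation. This gives $\|(\tilde u-u)_+\|_\pi\le62\eta$, which is trivial if $\tilde u=0$.

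The two positive parts have disjoint supports. Hence $\|\tilde u-u\|_\pi\le2^{2/3}\cdot62\eta<100\eta$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item The weights in Theorem~\ref{th:gen} do not degenerate on account of criticality. By \eqref{bal} and Lemma~\ref{le:basic}(i),
\[
2\pi_ju_j\ge\pi_iu_iR_{ij}\ge\tfrac12\pi_iR_{ij}^2u_j.
\]
So $\min_i\pi_i$ stays away from $0$ when $R$ tends to an irreducible critical matrix.

\item Bounds in the infinity norm follow from $\|y\|\le(\min_i\pi_i)^{-2/3}\|y\|_\pi$. For symmetric $R$, Theorem~\ref{th:rev} gives $\|\tilde x^*-x^*\|\le100\,n^{2/3}\eta$.

\item Phase changes without births can be kept in the model. Consider $x=a+Ax+B(x\otimes x)$ with $A\ge0$, $a+Ae+B(e\otimes e)=e$ and $Ae\le(1-\beta)e$, where $\beta>0$. The mean matrix is now $A+B(I\otimes e+e\otimes I)$, and we also allow $|\widetilde A-A|\le\eta A$. Record a move to phase $j$ as the outcome $(j,0)$. The only change in the proofs is that \eqref{one} is derived on the event of a birth or a death, so its left side becomes $\beta$. Then $\Theta\le3.04/\beta^2$, and Theorem~\ref{th:rev} holds with the bound $100\eta/\beta$.

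\item Theorem~\ref{th:rev} and its proof remain valid for countably many phases, provided that the reversing measure is a probability. The sums in Lemma~\ref{le:main} converge because $s_i\ge h$ and $\theta_iv_i^2\le2$.
\end{enumerate}
\end{remark}

\subsection{An error bound}

Let $\hat x$ approximate $x^*$, with residual $r=\hat x-a-B(\hat x\otimes\hat x)$. We consider approximations from below, that is,
\begin{equation}\label{below}
0\le\hat x\le x^*,\qquad \hat x<e,\qquad r\le0.
\end{equation}
If $a<e$, these conditions hold for the functional iteration and for Newton's iteration, both started at $0$. Define $\omega_i\ge0$ by
\[
\omega_i^2=a_i(1-\hat x_i)^2+\sum_{j,k}b_{ijk}(\hat x_j\hat x_k-\hat x_i)^2.
\]
Unlike the error bound of \cite{GCQX}, the next one contains no inverse Jacobian and does not require a small residual.

\begin{theorem}\label{th:err}
Let $\hat x$ satisfy \eqref{below}, and let $\pi$ balance $e-\hat x$. Then, with $0/0$ read as $0$,
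\[
\|\hat x-x^*\|_\pi\le62\max_i\frac{2|r_i|}{\omega_i+\sqrt{\omega_i^2+4|r_i|}}\le62\sqrt{\|r\|}.
\]
\end{theorem}

\begin{proof}
For $v=e-\hat x$ we have $v\ge u$, $v-F(v)=|r|$ and $v_i\sigma_i=\omega_i$. Any $\eta$ larger than the displayed maximum satisfies $|r_i|\le\eta\omega_i+\eta^2$ for all $i$. Apply Lemma~\ref{le:main} with $\widetilde F=F$.
\end{proof}

\begin{remark}
Theorem~\ref{th:err} also covers normwise perturbations. Let two MBTs have mean matrices that are reversible with respect to the same $\pi$, and let $0<\delta=\|\widetilde B-B\|\le1$. Then $\widetilde F\le F+\delta e$, so $\tilde u\le u^\delta$. The theorem with $\hat x=e-u^\delta$ gives $\|(\tilde u-u)_+\|_\pi\le62\sqrt\delta$. Exchanging the two trees, we obtain $\|\tilde x^*-x^*\|_\pi\le100\sqrt\delta$.
\end{remark}

\subsection{A bound for Newton's iteration}

We combine Theorem~\ref{th:err} with a variant of the halving argument of \cite{EKL,ESY}.

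\begin{theorem}\label{th:newton}
Suppose that $a<e$ and that $R$ is reversible with respect to $\pi$. Then the Newton iterates $x^{(m)}$ for \eqref{qve}, started at $x^{(0)}=0$, are well defined and
\[
\|x^{(m)}-x^*\|_\pi\le30\cdot2^{-m/3}\qquad\text{for all }m\ge0.
\]
\end{theorem}

\begin{proof}
In the variable $y=e-x$, a Newton step is $y'=y-L_y^{-1}(y-F(y))$, where $L_y=I-R+B(y\otimes I+I\otimes y)$. Suppose that
\begin{equation}\label{inv}
0<y\le e,\qquad u\le y,\qquad F(y)\le y,
\end{equation}
as is the case for $y=e$. Then $I-L_y\ge0$ and $L_yy=y-F(y)+B(y\otimes y)>0$, so $L_y^{-1}$ exists and $L_y^{-1}\ge I$. For every $z$,
\begin{equation}\label{newt}
L_y(y'-z)=F(z)-z+B((y-z)\otimes(y-z)).
\end{equation}
The choices $z=0,y,u,y'$ give in turn $y'>0$, $y'\le y$, $y'\ge u$ and $F(y')\le y'$. So all iterates satisfy \eqref{inv}.

Let $v=u^h$. We claim that $y\le(1+\lambda)v$ implies $y'\le(1+\lambda/2)v$ for $\lambda>0$. Put $z=\min(y,v)$ and $w=y-z$. Then $F(z)\le z$ and $0\le w\le\lambda z$. Hence
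\[
L_yz=z-F(z)+B(z\otimes z)+B(w\otimes z+z\otimes w)\ge\frac2\lambda B(w\otimes w).
\]
By \eqref{newt}, $L_y(y'-z)\le B(w\otimes w)\le\frac\lambda2L_yz$. Multiplying by $L_y^{-1}$ proves the claim.

Since $v\ge he$, we can start with $\lambda=1/h$. After $m$ steps, $u\le e-x^{(m)}\le v+2^{-m}h^{-1}e$. Theorem~\ref{th:err} gives $\|v-u\|_\pi\le62\sqrt h$, and so
\[
\|x^{(m)}-x^*\|_\pi\le62\sqrt h+2^{-m}/h.
\]
Take $h=2^{-2m/3}/9$.
\end{proof}

\section{Examples}\label{sec:ex}

We give one application and then examine the sharpness of Theorem~\ref{th:rev}. All examples are worked out analytically. Any probability not assigned to a birth is the probability of death.

\begin{example}[Epidemics on networks]
Suppose that an infective at site $i$ recovers at rate $\mu_i>0$ and creates infectives at site $j$ at rate $\lambda_{ij}=\lambda_{ji}$. Put $\nu_i=\mu_i+\sum_j\lambda_{ij}$. This is an MBT with $a_i=\mu_i/\nu_i$ and $b_{iji}=\lambda_{ij}/\nu_i$. Its mean matrix is reversible with $\pi_i$ proportional to $\nu_i$.

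Relative errors of size $\varepsilon<1$ in the rates, symmetric or not, give an $\eta$-perturbation with $\eta=2\varepsilon/(1-\varepsilon)$. So the probability of a major outbreak from a site drawn from $\pi$ changes by at most $200\varepsilon/(1-\varepsilon)$. This holds on every network and at every distance from the epidemic threshold.
\end{example}

\begin{example}[The order in $\eta$]
Let $n=1$ and $a=B=\frac12$, so that $x^*=1$. For $\tilde a=(1-\eta)/2$ we get $x^*-\tilde x^*=2\eta/(1+\eta)$. Thus the linear order is exact, and the constant cannot be less than $2$.
\end{example}

\begin{example}[The exponent $3/2$]
Let $0<\varepsilon\le0.1$, $n=3$, and
\[
b_{112}=\varepsilon,\quad b_{113}=1-\varepsilon-3\varepsilon^3,\quad
b_{212}=\varepsilon^4,\quad b_{222}=\tfrac12-\varepsilon^2,\quad b_{313}=\varepsilon^3.
\]
The mean matrix
\[
R=\begin{bmatrix}
1-3\varepsilon^3&\varepsilon&1-\varepsilon-3\varepsilon^3\\
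\varepsilon^4&1-2\varepsilon^2+\varepsilon^4&0\\
\varepsilon^3&0&\varepsilon^3
\end{bmatrix}
\]
is reversible with $\pi$ proportional to $(\varepsilon^3,1,1-\varepsilon-3\varepsilon^3)$, so $\pi_1\ge\varepsilon^3/2$. The vector $y=(1,\varepsilon^2,2\varepsilon^3)^\top$ satisfies $Ry\le y$. Hence $\rho(R)\le1$ and $u=0$.

Raise $b_{222}$ to $\frac12+\varepsilon^2$. This is an $\eta$-perturbation with $\eta=5\varepsilon^2$. The vector $z=(\frac12,3\varepsilon^2,0)^\top$ satisfies
\[
\widetilde F_1(z)=z_1,\qquad \widetilde F_2(z)\ge z_2(1+\tfrac12\varepsilon^2-3\varepsilon^4)\ge z_2.
\]
By Lemma~\ref{le:basic}(ii), $\tilde u_1\ge\frac12$. For $p\ge1$ it follows that
\[
\frac1\eta\Big(\sum_i\pi_i|\tilde x_i^*-x_i^*|^p\Big)^{1/p}\ge\frac{\varepsilon^{3/p-2}}{20}.
\]
The right side is unbounded as $\varepsilon\to0$ whenever $p>3/2$. Also $\|\tilde x^*-x^*\|\ge\frac12$ while $\eta\to0$. So in the infinity norm there is no modulus of continuity independent of the data, even for three phases.
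\end{example}

\begin{example}[Reversibility and binary branching]
Let $0<\varepsilon\le0.1$ and $n=3$, with phases read modulo $3$. Put $b_{i,i,i+1}=\varepsilon^3$, and choose the $b_{iii}$ so that
\[
R=\begin{bmatrix}
1-\varepsilon^4&\varepsilon^3&0\\
0&1-2\varepsilon^5&\varepsilon^3\\
\varepsilon^3&0&\varepsilon^3
\end{bmatrix}.
\]
Each row sum equals the corresponding column sum. The vector $y=(\varepsilon^4,\varepsilon^5,2\varepsilon^7)^\top$ satisfies $Ry\le y$, so $u=0$.

Raise $b_{222}$ by $\frac32\varepsilon^5$. This is an $\eta$-perturbation with $\eta=4\varepsilon^5$. For $z=(\frac12\varepsilon^4,\varepsilon^5,0)^\top$,
\[
\widetilde F_1(z)-z_1=\varepsilon^8\big(\tfrac12-\tfrac14b_{111}-\tfrac12\varepsilon^4\big)\ge0,\qquad
\widetilde F_2(z)-z_2=\varepsilon^{10}(1-\tilde b_{222})\ge0.
\]
So $\tilde u\ge z$, and the average of the extinction probabilities changes by at least $\eta/(24\varepsilon)$. Thus, for uniform $\pi$, symmetry of $R$ cannot be weakened to equality of row and column sums.

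Now give phase $i$, in both trees, one more outcome: $K$ children of phase $i-1$, with probability $\varepsilon^3/K$. Both mean matrices become symmetric. Each map $F$ increases by at most $\varepsilon^3/K$, so by Lemma~\ref{le:basic}(iii) the survival vectors tend to $u$ and $\tilde u$ as $K\to\infty$. Hence Theorem~\ref{th:rev} does not extend to branching processes with arbitrary offspring laws.
\end{example}

\section{Conclusions}\label{sec:con}

The good conditioning observed in \cite{GCQX} reflects a general fact. In the weighted $\ell^{3/2}$ norm defined by \eqref{bal}, every SPR-MBT has entrywise condition number at most $62$. For a reversible mean matrix the bound is global, the exponent $3/2$ is optimal, and Newton's iteration converges at a rate independent of the data. For general SPR-MBTs, we have bounded increases of $x^*$ globally, but decreases only to first order. We have not tried to optimize the constants or the rate $2^{-m/3}$.

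\end{document}
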